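# An interior point algorithm with square-root dependence on the handicap for $P_*(\kappa)$-linear complementarity problems over products of convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear complementarity problems (LCPs) over a product of proper convex cones, each equipped with a self-concordant barrier, under the blockwise $P_*(\kappa)$ condition. We give an interior point algorithm which, from a strictly feasible point, reaches gap $\epsilon$ in $\mathcal O(\sqrt{(1+\kappa)\nu}\,\log\frac{\nu\Gamma}{\epsilon})$ iterations. Here $\nu$ is the total barrier parameter and $\Gamma$ depends on the starting point. An iteration uses exact barrier gradients and Hessians, one Newton matrix, and $\mathcal O(\log(2+\kappa))$ right-hand sides. The cones need not be symmetric, and the barriers need not be analytic. For the standard $P_*(\kappa)$-LCP one may take $\nu=n$. If its matrix satisfies the $P_*(\kappa)$ condition for a coarser partition, $n$ can be replaced by a sum of block ranks.

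**MSC:** 90C33; 90C51

**Keywords:** interior point method; self-concordant barrier; handicap; complexity; linear complementarity problem

## 1 Introduction

The standard LCP with data $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$ asks for vectors satisfying
$$s=Mx+q,\qquad x\ge0,\quad s\ge0,\qquad x^Ts=0. \tag{1.1}$$
We treat it as a special case of
$$Ax+Bs=q,\qquad x\in\mathcal K,\quad s\in\mathcal K^*,\qquad x^Ts=0. \tag{1.2}$$
Here $A,B\in\mathbf R^{n\times n}$, $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m$, and $\mathcal K^*$ is the dual cone. Each $\mathcal K_i$ is proper (closed, convex, pointed, with nonempty interior) and has a $\nu_i$-self-concordant barrier $F_i$, with $\nu_i\ge1$. We put $F=\sum_iF_i$ and $\nu=\sum_i\nu_i$.

We call $(A,B)$ a *$P_*(\kappa)$-pair* if
$$Au+Bv=0\quad\Longrightarrow\quad u^Tv\ge-4\kappa\sum_{i=1}^m\max\{u_i^Tv_i,0\}, \tag{1.3}$$
where $u_i,v_i$ are the blocks of $u,v$. This is the Cartesian $P_*(\kappa)$ property [1] in horizontal form. For $A=-M$, $B=I$ and blocks of size one, it says that $M$ is a $P_*(\kappa)$-matrix [2].

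**Example 1.1** Let $M=DM_0$, where $M_0+M_0^T$ is positive semidefinite and $D$ multiplies block $i$ by a number $D_i\in[1,1+4\kappa]$. Then $\sum_iD_i^{-1}u_i^T(Mu)_i\ge0$ for all $u$, so $(-M,I)$ is a $P_*(\kappa)$-pair.

**Example 1.2** Let $M$ be a $P_*(\kappa)$-matrix and let $f_1,\dots,f_n$ be closed proper convex functions of one variable, with conjugates $f_i^*$. Consider
$$s=Mx+q,\qquad -s_i\in\partial f_i(x_i),\quad i=1,\dots,n. \tag{1.4}$$
Problem (1.1) arises when each $f_i$ is the indicator function of $\mathbf R_+$. Let $\mathcal K_i\subset\mathbf R^3$ be the closed cone generated by $\operatorname{epi}f_i\times\{1\}$. Then
$$(x_i,y_i,1)\in\mathcal K_i\iff y_i\ge f_i(x_i),\qquad (s_i,1,z_i)\in\mathcal K_i^*\iff z_i\ge f_i^*(-s_i).$$
Fixing the entries equal to $1$ and imposing $s=Mx+q$ gives $3n$ linear equations. The block inner products of a homogeneous solution are $\Delta x_i(M\Delta x)_i$. Hence (1.3) holds with the same $\kappa$, although these cones are in general not symmetric.

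Kojima-Megiddo-Noma-Yoshise [2] introduced interior point methods (IPMs) for the $P_*(\kappa)$-LCP. Large-update methods based on kernel functions were developed by Peng-Roos-Terlaky [3] and Lesaja-Roos [4], among others. Using a parametric form of the finite barrier of Bai-El Ghami-Roos [5], Cho [6] obtained the bound
$$\mathcal O\Big((1+2\kappa)(\log p)^3\sqrt n\,(\log n)\log\frac{n\mu^0}{\epsilon}\Big),\qquad p\ge e. \tag{1.5}$$
The wide-neighborhood methods of Liu-Potra [7] and Potra [8] need $\mathcal O((1+\kappa)\sqrt n)$ iterations per digit of accuracy. E.-Nagy and Végh [9] showed how to work with the best row rescaling of $M$. Recently, Ma-Végh-Vladu [10] reduced the count to
$$\mathcal O\big(\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\;n^{9/8}\}\big) \tag{1.6}$$
Newton steps per digit. Over symmetric cones, Wang-Lesaja [11] obtained $\mathcal O((1+\kappa)\sqrt\nu)$; see also [1]. For arbitrary self-concordant barriers, the theory of Nesterov-Nemirovskii [12] covers the monotone case $\kappa=0$.

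We prove a bound of $\mathcal O(\sqrt{(1+\kappa)\nu})$ iterations per digit for every problem (1.2) satisfying (1.3), given a strictly feasible point. For (1.1), this improves (1.5) by a factor of order $\sqrt{1+\kappa}\,\log n$ and combines the smaller exponents of the two terms in (1.6). The same bound holds for (1.4), given barriers with bounded parameters for the three-dimensional cones. For (1.1) with a blockwise $P_*(\kappa)$-matrix, the bound can depend on block ranks in place of $n$.

Our algorithm is a higher-order path-following method, not a large-update kernel method. Each iteration factors one Newton matrix and uses it for $\mathcal O(\log(2+\kappa))$ right-hand sides. If these are counted separately, the bound for (1.1) still has at most the order of the first term in (1.6). It is below the second term when $\log(2+\kappa)=o(n^{5/8})$.

The method rests on two ideas. First, each barrier gradient is replaced by a rational model that corrects its own error as the block moves. Replacing a model then leaves the residual unchanged, so the handicap does not amplify the modelling error. Second, a degree argument shows that the model equations have a holomorphic solution on a large disc.

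Several ingredients have precedents. Power series directions appear in [13, 14]. Blockwise neighborhoods with occasionally refreshed Hessians are used in [15]. Square-root estimates for a single Newton direction appear in [2, 10]. Our estimate on imaginary parts is a quantitative relative of the reality theorem for the central curve of a linear program [16, 17].

Section 2 collects the tools, and Section 3 describes the algorithm. Section 4 proves the iteration bound and its consequences. Section 5 states what remains open.

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order. For complex vectors, $\xi^T\xi$ is taken without conjugation. A pair with $Ax+Bs=q$ is *strictly feasible* if $x\in\operatorname{int}\mathcal K$ and $s\in\operatorname{int}\mathcal K^*$. Arithmetic and the evaluation of $\nabla F_i$ and $\nabla^2F_i$ are assumed exact.

## 2 Preliminaries

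We use the following standard properties of barriers.

**Lemma 2.1** ([12, Chapter 2], [18, Chapter 5]) *Let $\Phi$ be a $\vartheta$-self-concordant barrier for a proper cone $C$, and let $a\in\operatorname{int}C$. Then $\nabla^2\Phi(a)$ is positive definite. Denote the norm it defines by $\|\cdot\|_a$ and the dual norm by $\|\cdot\|_a^*$.*

(i) *If $\zeta:=\|x-a\|_a<1$, then $x\in\operatorname{int}C$, $\|g\|_x^*\le\|g\|_a^*/(1-\zeta)$ for all $g$, and*
$$\|\nabla\Phi(x)-\nabla\Phi(a)-\nabla^2\Phi(a)(x-a)\|_a^*\le\frac{\zeta^2}{1-\zeta}.$$

(ii) *$\|\nabla\Phi(a)\|_a^*\le\sqrt\vartheta$ and $-\nabla\Phi(a)^Ta\le\vartheta$.*

(iii) *$\|h\|_a\le-\nabla\Phi(a)^Th$ for every $h\in C$.*

(iv) *If $0\ne p\in C^*$ and $\omega\ge1$, then $\Phi(x)-\omega\log(p^Tx)$ is a $(\vartheta+\omega)$-self-concordant barrier for $C$.*

The next lemma is the homotopy invariance of the degree, specialized to holomorphic maps.

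**Lemma 2.2** ([19, 20]) *Let $\Omega\subset\mathbf C^n$ be a bounded domain. Let $f_t$, with $t$ in a disc, be maps into $\mathbf C^n$ that are holomorphic near $\overline\Omega$, with $f_t(u)$ jointly continuous in $(t,u)$. If no $f_t$ vanishes on $\partial\Omega$, then each $f_t$ has finitely many zeros in $\Omega$, and the sum of their multiplicities is independent of $t$. Each multiplicity is a positive integer. It equals one exactly when the Jacobian at that zero is nonsingular.*

The handicap enters the analysis only through the following estimate. Put
$$\chi:=1+\sqrt{1+4\kappa}\ \ge2.$$

**Lemma 2.3** *Let $(A,B)$ be a $P_*(\kappa)$-pair. Suppose that real vectors satisfy*
$$Au+Bv=0,\qquad u+v=w+z,\qquad \|w_i\|\le\tfrac12\|u_i\|\quad\text{for all }i.$$
*Then $\|u\|\le\chi\|z\|$.*

*Proof* In each block,
$$u_i^Tv_i\le-\tfrac12\|u_i\|^2+\|u_i\|\|z_i\|\le\tfrac12\|z_i\|^2 .$$
The second inequality and (1.3) give $u^Tv\ge-2\kappa\|z\|^2$. Summing the first gives $u^Tv\le-\frac12\|u\|^2+\|u\|\|z\|$. Together these imply $(\|u\|-\|z\|)^2\le(1+4\kappa)\|z\|^2$. □

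## 3 New algorithm

Fix the parameters
$$\delta:=\frac1{32},\qquad \tau:=\frac1{1024\chi},\qquad \theta:=\frac{\tau}{\sqrt\nu},\qquad \ell:=\lceil\log_2(32\chi)\rceil. \tag{3.1}$$
For a vector $\xi$ of any dimension, define
$$\psi(\xi):=\frac1{1+\xi^T\xi/\delta^2}.$$

**Lemma 3.1** *The function $\psi$ is holomorphic for $\|\operatorname{Im}\xi\|<\delta$. If $\|\operatorname{Im}\xi\|\le\delta/2$, then*
$$|\psi(\xi)|\le\tfrac43,\qquad |\operatorname{Im}\psi(\xi)|\le\|\operatorname{Im}\xi\|/\delta.$$
*On real vectors, $\psi$ is Lipschitz with constant $1/\delta$.*

*Proof* Let $N=1+\xi^T\xi/\delta^2$, $y=\|\operatorname{Re}\xi\|/\delta$ and $z=\|\operatorname{Im}\xi\|/\delta$. Then $\operatorname{Re}N=1+y^2-z^2$ and $|\operatorname{Im}N|\le2yz$. In particular, $N\ne0$ for $z<1$.

For $z\le\frac12$ we have $|N|\ge\frac34+y^2\ge\frac12+y$. Thus $|\psi|\le\frac43$ and
$$|\operatorname{Im}\psi|=\frac{|\operatorname{Im}N|}{|N|^2}\le\frac{2yz}{(\frac12+y)^2}\le z.$$
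For real $\xi$, we have $\delta\|\nabla\psi(\xi)\|=2y/(1+y^2)^2\le1$. □

Let $(x^0,s^0)$ be strictly feasible. Choose $\mu^0>0$ such that
$$s^0+2\mu^0\nabla F(x^0)\in\mathcal K^*. \tag{3.2}$$
Every sufficiently small $\mu^0$ has this property. Define
$$p_i:=s_i^0+\mu^0\nabla F_i(x_i^0),\qquad \omega_i^0:=\frac{p_i^Tx_i^0}{\mu^0},\qquad \gamma:=\max_i\,(x_i^0)^Ts_i^0,\qquad\Gamma:=\frac{\gamma^2}{\mu^0}.$$

**Lemma 3.2** *For all $i$, we have $0\ne p_i\in\mathcal K_i^*$ and $1\le\omega_i^0\le\gamma/\mu^0$.*

*Proof* By Lemma 2.1(iii), $-\nabla F_i(x_i^0)\in\mathcal K_i^*$. Hence (3.2) gives $p_i\in\mathcal K_i^*$ and
$$-\mu^0\nabla F_i(x_i^0)^Tx_i^0\le p_i^Tx_i^0\le(s_i^0)^Tx_i^0 .$$
Since $0\notin\operatorname{int}\mathcal K_i$, Lemma 2.1(i) and (iii) give $-\nabla F_i(x_i^0)^Tx_i^0\ge\|x_i^0\|_{x_i^0}\ge1$. □

A *state* of the algorithm consists of $(x,s,\mu)$ and, for each block, a weight $\omega_i\ge1$, an *anchor* $a_i\in\operatorname{int}\mathcal K_i$ and a *defect* vector $c_i$. Set
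$$\Phi_i(x_i):=F_i(x_i)-\omega_i\log(p_i^Tx_i),\qquad H_i:=\nabla^2\Phi_i(a_i).$$
Let $\|\cdot\|_i$ be the norm defined by $H_i$, and $\|\cdot\|_i^*$ its dual. Our model of $-\nabla\Phi_i$ is
$$\varphi_i(x_i):=-\nabla\Phi_i(a_i)-H_i(x_i-a_i)+\frac{c_i}{1+\|x_i-a_i\|_i^2/\delta^2}. \tag{3.3}$$
The residual of the state and its norm are
$$r:=\frac s\mu-\varphi(x),\qquad \|r\|^*:=\Big(\sum_i(\|r_i\|_i^*)^2\Big)^{1/2}.$$
We call the state *$\sigma$-admissible* if
$$Ax+Bs=q,\qquad \|x_i-a_i\|_i\le\delta,\quad \|c_i\|_i^*\le\frac\delta2\quad\text{for all }i,\qquad \|r\|^*\le\sigma .$$

The initial state is $(x,s,\mu)=(x^0,s^0,\mu^0)$ with $\omega=\omega^0$, $a=x^0$ and $c=0$. For this state,
$$-\nabla\Phi_i(x_i^0)=-\nabla F_i(x_i^0)+p_i/\mu^0=s_i^0/\mu^0,$$
so it is $0$-admissible.

**Lemma 3.3** *In a $\tau$-admissible state, $(x,s)$ is strictly feasible. If also $\omega_i=1$ for all $i$, then $x^Ts\le3\nu\mu$.*

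*Proof* Lemma 2.1(i) gives $x_i\in\operatorname{int}\mathcal K_i$. By (3.3),
$$s_i/\mu=-\nabla\Phi_i(a_i)+z_i,\qquad \|z_i\|_i^*\le\delta+\delta/2+\tau\le2\delta .$$
For $0\ne h\in\mathcal K_i$, Lemma 2.1(iii) yields $s_i^Th/\mu\ge(1-2\delta)\|h\|_i>0$. Thus $s_i\in\operatorname{int}\mathcal K_i^*$.

If $\omega_i=1$, then $\Phi_i$ has parameter $\nu_i+1$. Applying Lemma 2.1(iii) with $h=x_i$, and then Lemma 2.1(ii), we get
$$\frac{x_i^Ts_i}\mu\le-(1+2\delta)\nabla\Phi_i(a_i)^Tx_i\le(1+2\delta)\big(\nu_i+1+\delta\sqrt{\nu_i+1}\big)\le3\nu_i.\qquad\square$$

An iteration consists of three operations. The quantities $\Phi_i$, $H_i$, $\varphi_i$ and $r$ always refer to the current state.

**Update.** If some $\omega_i>1$, set
$$\mu:=(1+\theta)\mu,\qquad \omega_i:=\max\Big\{1,\frac{\omega_i}{1+\theta}\Big\},\qquad c_i:=\frac{c_i}{1+\theta}\quad\text{for all }i. \tag{3.4}$$
Otherwise set
$$\mu:=\mu/(1+\theta). \tag{3.5}$$

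**Correction.** Write $\operatorname{diag}(H_1,\dots,H_m)=W^TW$ with $W$ block diagonal. Define
$$\bar A:=AW^{-1},\quad \bar B:=\mu BW^T,\quad b:=W(x-a),\quad \bar c:=W^{-T}c,\quad \bar r:=W^{-T}r,$$
$$G_i(u):=\big(\psi(b_i)-\psi(b_i+u_i)\big)\bar c_i .$$
The substitution $\Delta x=W^{-1}u$, $\Delta s=\mu W^Tv$ gives $\Delta x_i^T\Delta s_i=\mu\,u_i^Tv_i$. Hence $(\bar A,\bar B)$ is a $P_*(\kappa)$-pair. After the step $(\Delta x,\Delta s)$, the scaled residual equals
$$\bar r+v+u+G(u). \tag{3.6}$$
We therefore consider the equations
$$\bar Au+\bar Bv=0,\qquad v+u+G(u)=-t\bar r, \tag{3.7}$$
and expand $u=\sum_{k\ge1}u^{(k)}t^k$ and $v=\sum_{k\ge1}v^{(k)}t^k$. Comparing coefficients gives
$$\bar Au^{(k)}+\bar Bv^{(k)}=0,\qquad v^{(k)}+\big(I+G'(0)\big)u^{(k)}=-w^{(k)}. \tag{3.8}$$
Here $w^{(1)}=\bar r$. For $k\ge2$, $w^{(k)}$ is the coefficient of $t^k$ in $G(u^{(1)}t+\dots+u^{(k-1)}t^{k-1})$.

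When $\|c_i\|_i^*\le\delta/2$ for all $i$, Lemma 3.1 shows that the block diagonal matrix $G'(0)$ has norm at most $\frac12$. By Lemma 2.3 with $z=0$, the system (3.8) is then nonsingular. We solve it for $k=1,\dots,\ell$ and set
$$\hat u:=\sum_{k=1}^\ell u^{(k)},\qquad \hat v:=\sum_{k=1}^\ell v^{(k)},\qquad x:=x+W^{-1}\hat u,\qquad s:=s+\mu W^T\hat v. \tag{3.9}$$

**Renewal.** For every block with $\|x_i-a_i\|_i>\delta$, evaluate $\varphi_i(x_i)$ with the old model and set
$$c_i:=\varphi_i(x_i)+\nabla\Phi_i(x_i),\qquad a_i:=x_i. \tag{3.10}$$

**Algorithm 1**

> **Input:** an accuracy $\epsilon>0$; a strictly feasible pair $(x^0,s^0)$; $\mu^0$ satisfying (3.2); the parameters (3.1).
>
> Set $(x,s,\mu,\omega,a,c):=(x^0,s^0,\mu^0,\omega^0,x^0,0)$.
>
> **While** $\max_i\omega_i>1$ or $3\nu\mu>\epsilon$:
>
> 1. apply the update (3.4) or (3.5);
> 2. solve (3.8) for $k=1,\dots,\ell$ and apply the correction (3.9);
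> 3. apply the renewal (3.10).
>
> **Return** $(x,s)$.

**Remark 3.4** The $\ell$ systems (3.8) share one matrix. Their right-hand sides require only products and reciprocals of power series, and can be computed successively in $\mathcal O(n\ell^2)$ operations in total. Apart from barrier evaluations, an iteration costs $\mathcal O(n^3+n^2\ell+n\ell^2)$ operations. No derivative of $F_i$ beyond the second is evaluated.

## 4 Complexity analysis

We show that an iteration preserves $\tau$-admissibility. We begin with the effect of the update.

**Lemma 4.1** *The update turns a $\tau$-admissible state into a $4\tau$-admissible state.*

*Proof* Put $\lambda=1+\theta$, and mark updated quantities with a superscript $+$.

Under (3.5), the models and norms do not change, and $r^+=\lambda r+\theta\varphi(x)$. Since all $\omega_i=1$,
$$\|\varphi_i(x_i)\|_i^*\le\sqrt{\nu_i+1}+\tfrac32\delta\le2\sqrt{\nu_i}.$$
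Hence $\|r^+\|^*\le2\tau+2\theta\sqrt\nu=4\tau$.

Under (3.4), we have $H_i/\lambda\preceq H_i^+\preceq H_i$. Primal norms do not increase, and dual norms increase by a factor of at most $\sqrt\lambda$. The bounds on $x_i-a_i$ and $c_i$ are therefore preserved. Let $L_i(x_i)=-\log(p_i^Tx_i)$. Then
$$\Theta_i:=\lambda\Phi_i^+-\Phi_i=\theta F_i+\max\{\lambda-\omega_i,0\}L_i,$$
and the coefficient of $L_i$ lies in $[0,\theta]$. Let $\psi_i$ and $\psi_i^+$ be the scalar factors multiplying the defect in (3.3) before and after the update. Since $\lambda c_i^+=c_i$,
$$\lambda r_i^+=r_i+\nabla\Theta_i(a_i)+\nabla^2\Theta_i(a_i)(x_i-a_i)+(\psi_i-\psi_i^+)c_i. \tag{4.1}$$

Because $\omega_i\ge1$, we have $H_i\succeq\nabla^2F_i(a_i)+\nabla L_i(a_i)\nabla L_i(a_i)^T$. Consequently
$$\|\nabla\Theta_i(a_i)\|_i^*\le\theta(\sqrt{\nu_i}+1),\qquad 0\preceq\nabla^2\Theta_i(a_i)\preceq\theta H_i.$$
The squared norm of $x_i-a_i$ changes by at most $\theta\delta^2$, so $|\psi_i-\psi_i^+|\le\theta$. In the old dual norm, the last three terms of (4.1) thus sum to at most
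$$\theta\big(\sqrt{\nu_i}+1+\tfrac32\delta\big)\le3\theta\sqrt{\nu_i}.$$
The new norm of $r^+$ is therefore at most $\lambda^{-1/2}(\tau+3\theta\sqrt\nu)\le4\tau$. □

The next theorem controls all the directions in (3.8) at once. Applying Lemma 2.3 to them one at a time would lose a further factor $\chi$ at every order.

**Theorem 4.2** *In a $4\tau$-admissible state, (3.7) has a solution $(u(t),v(t))$ that is holomorphic for $|t|<3$ and vanishes at $t=0$. Its Taylor coefficients are the solutions of (3.8), and*
$$\|u^{(k)}\|\le2^{-k}\,\frac\delta4,\qquad \|v^{(k)}\|\le2^{-k}\,\frac\delta2,\qquad k\ge1. \tag{4.2}$$

*Proof* By (3.1), $\chi\|\bar r\|\le4\chi\tau=\delta/8$. Eliminating $v$ from (3.7) gives the equation $f_t(u)=0$, where
$$f_t(u):=\bar Au-\bar B\big(u+G(u)+t\bar r\big).$$
Choose $T>\chi(2\delta\sqrt m+3\|\bar r\|)$ and let
$$\Omega:=\{u\in\mathbf C^n:\ \|\operatorname{Re}u\|<T,\ \|\operatorname{Im}u\|<\delta/2\}.$$
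By Lemma 3.1 and $\|\bar c_i\|\le\delta/2$, the maps $f_t$ are holomorphic near $\overline\Omega$, and on $\overline\Omega$ we have
$$\|G_i(u)\|\le2\delta,\qquad \|\operatorname{Im}G_i(u)\|\le\tfrac12\|\operatorname{Im}u_i\|. \tag{4.3}$$

*No zeros on the boundary.* Let $|t|\le3$, $u\in\overline\Omega$ and $f_t(u)=0$. Put $v=-u-G(u)-t\bar r$. Since $\bar A$ and $\bar B$ are real, the real and imaginary parts of $(u,v)$ each satisfy the first equation of (3.7). Apply Lemma 2.3 to the imaginary parts, with $w=-\operatorname{Im}G(u)$ and $z=-(\operatorname{Im}t)\bar r$. This gives
$$\|\operatorname{Im}u\|\le\chi\,|\operatorname{Im}t|\,\|\bar r\|\le\tfrac\delta8|\operatorname{Im}t|<\tfrac\delta2. \tag{4.4}$$
Applying it to the real parts with $w=0$ gives
$$\|\operatorname{Re}u\|\le\chi\big(\|G(u)\|+3\|\bar r\|\big)<T.$$
Thus $u\notin\partial\Omega$.

*Counting the zeros.* By (4.4), every zero of $f_0$ in $\Omega$ is real. For real $u$, Lemma 3.1 gives $\|G_i(u)\|\le\frac12\|u_i\|$. Lemma 2.3 with $z=0$ then shows that $u=0$ is the only zero. Its Jacobian $\bar A-\bar B(I+G'(0))$ is nonsingular, because the system (3.8) is.

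By Lemma 2.2, every $f_t$ with $|t|\le3$ has exactly one zero $u(t)$ in $\Omega$, and the Jacobian there is nonsingular. Uniqueness and the holomorphic implicit function theorem show that $u(t)$ is holomorphic for $|t|<3$. So is $v(t)=-u(t)-G(u(t))-t\bar r$. Their Taylor coefficients satisfy (3.8), and in particular they are real.

*Bounding the coefficients.* For $t=2e^{\mathrm i\alpha}$, inequality (4.4) becomes
$$\Big\|\sum_{k\ge1}2^ku^{(k)}\sin k\alpha\Big\|\le\frac\delta4|\sin\alpha| .$$
Squaring and integrating over $[0,2\pi]$ yields $\sum_k4^k\|u^{(k)}\|^2\le(\delta/4)^2$. This proves the first bound in (4.2). By (4.3), (4.4) and $\chi\ge2$,
$$\|\operatorname{Im}v\|\le\big(\tfrac32\chi+1\big)|\operatorname{Im}t|\,\|\bar r\|\le\tfrac\delta4|\operatorname{Im}t|.$$
The same integration proves the second bound. □

**Lemma 4.3** *Suppose that the correction is applied to a $4\tau$-admissible state. Afterwards $Ax+Bs=q$, $\|x_i-a_i\|_i\le2\delta$ for all $i$, and $\|r\|^*\le\frac78\tau$.*

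*Proof* The linear equation is preserved by (3.8). By (4.2), $\|\hat u\|\le\delta/4$, which gives the bound on $x_i-a_i$.

The expression (3.6) vanishes at the real pair $(u(1),v(1))$. By Lemma 3.1, $G$ is Lipschitz with constant $\frac12$ on real vectors. The new residual therefore has norm at most
$$\|\hat v-v(1)\|+\tfrac32\|\hat u-u(1)\|\le2^{-\ell}\delta\big(\tfrac12+\tfrac38\big).$$
Finally, $2^{-\ell}\delta\le\tau$ by (3.1). □

The correction solves the model equations accurately, but the models have errors of their own. The next lemma shows that these errors never enter the residual and do not accumulate.

**Lemma 4.4** *Suppose that a state satisfies the conclusions of Lemma 4.3 and that $\|c_i\|_i^*\le\delta/2$ for all $i$. Then the renewal produces a $\tau$-admissible state.*

*Proof* Only renewed blocks need attention. For such a block, $\zeta:=\|x_i-a_i\|_i$ lies in $(\delta,2\delta]$. By Lemma 2.1(i), $x_i$ is an interior point, and moving the anchor to $x_i$ increases the dual norm by a factor of at most $(1-2\delta)^{-1}=\frac{16}{15}$.

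By (3.10), the old and new models have the same value at $x_i$. The vector $r$ is therefore unchanged, and its new norm is at most $\frac{16}{15}\cdot\frac78\tau<\tau$.

In terms of the old anchor and defect, the new defect is
$$\big[\nabla\Phi_i(x_i)-\nabla\Phi_i(a_i)-H_i(x_i-a_i)\big]+\frac{c_i}{1+\zeta^2/\delta^2}.$$
Since $\zeta>\delta$, the old defect is at least halved. Also $\zeta^2\le4\delta^2=\delta/8$. By Lemma 2.1(i), the new defect has norm at most
$$\frac{16}{15}\Big(\frac{16}{15}\cdot\frac\delta8+\frac\delta4\Big)<\frac\delta2$$
at the new anchor. The distance from $x_i$ to that anchor is zero. □

We can now prove the main result.

**Theorem 4.5** *Let $(A,B)$ be a $P_*(\kappa)$-pair for a product of proper cones with self-concordant barriers of total parameter $\nu$. Let $(x^0,s^0)$ be strictly feasible, let $\mu^0$ satisfy (3.2), and let $0<\epsilon\le(x^0)^Ts^0$. Then Algorithm 1 returns a strictly feasible pair with $x^Ts\le\epsilon$ after at most*
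$$2+2048\big(1+\sqrt{1+4\kappa}\big)\sqrt\nu\,\log\frac{6\nu\Gamma}{\epsilon} \tag{4.5}$$
*iterations. Each iteration solves $\mathcal O(\log(2+\kappa))$ Newton systems with a common matrix.*

*Proof* The initial state is $\tau$-admissible. By Lemmas 4.1, 4.3 and 4.4, so is the state after every iteration. Lemma 3.3 and the stopping rule give the stated properties of the output.

We have $\log(1+\theta)\ge\theta/2$. By Lemma 3.2, the update (3.4) is used at most $\lceil\frac2\theta\log\frac{\gamma}{\mu^0}\rceil$ times. After these iterations all weights equal one, and
$$\mu\le(1+\theta)\mu^0\max_i\omega_i^0\le2\gamma.$$
Note that $\epsilon\le m\gamma\le\nu\gamma$. The update (3.5) is therefore used at most $\lceil\frac2\theta\log\frac{6\nu\gamma}{\epsilon}\rceil$ times. Adding the two counts gives (4.5). □

**Remark 4.6** The value of $\kappa$ need not be known. Run Algorithm 1 from the initial state with the trial values $\chi=2,4,8,\dots$ in (3.1), and abandon a run as soon as a conclusion of Lemma 4.3 fails. Lemmas 3.3, 4.1 and 4.4, and the nonsingularity of (3.8), hold for every trial value. A completed run is therefore correct. A run with $\chi\ge1+\sqrt{1+4\kappa}$ is never abandoned. Summing the geometrically increasing iteration bounds changes (4.5) only by a constant factor.

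We now return to the problems of Section 1.

**Corollary 4.7** *Let $M$ be a $P_*(\kappa)$-matrix and let $(x^0,s^0)$ be strictly feasible for (1.1). Let $\beta$ and $\gamma$ be the smallest and largest of the products $x_j^0s_j^0$. For $0<\epsilon\le(x^0)^Ts^0$, a feasible pair with $x^Ts\le\epsilon$ is found in*
$$\mathcal O\Big(\sqrt{(1+\kappa)n}\,\log\frac{2n\gamma^2}{\beta\epsilon}\Big)$$
*iterations.*

*Proof* Apply Theorem 4.5 with $\mathcal K_j=\mathbf R_+$, $F_j=-\log$ and $\mu^0=\beta/2$. □

Consider the starting points allowed in [6], with fixed $p$, a constant update parameter, threshold $\mathcal O(n)$ and initial barrier parameter $\bar\mu$. By Lemmas 3.4 and 3.8 of that paper, all products $x_j^0s_j^0$ lie within a factor $\mathcal O(n)$ of $\bar\mu$. For $n\ge2$ and $\epsilon\le\bar\mu$, Corollary 4.7 thus gives $\mathcal O(\sqrt{(1+\kappa)n}\log\frac{n\bar\mu}{\epsilon})$ iterations in place of (1.5).

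The freedom to choose the barriers can reduce the dimension factor for (1.1) itself. Partition the indices into sets $I_1,\dots,I_m$. Let $V_i\subset\mathbf R^{I_i}$ be spanned by the restrictions to $I_i$ of $q$ and of the columns of $M$ and $M^T$. Put
$$d:=\sum_i\dim V_i\le n.$$
Every proper cone of dimension $k$ has a $k$-self-concordant barrier, the universal barrier [12, 21]. A proper polyhedral cone of dimension $k$ defined by $N$ inequalities also has the Lee-Sidford barrier [22, Theorem 3]. Its parameter is $\mathcal O(k\log^5(N+1))$, and its derivatives can be approximated in polynomial time.

**Corollary 4.8** *Suppose that $(-M,I)$ satisfies (1.3) for the blocks $I_1,\dots,I_m$. Let $(x^0,s^0)$ be strictly feasible for (1.1), with $g=(x^0)^Ts^0$ and $\beta=\min_jx_j^0s_j^0$. For $0<\epsilon\le g$, a feasible pair with $x^Ts\le\epsilon$ is obtained from*
$$\mathcal O\Big(\sqrt{(1+\kappa)\nu}\,\log\frac{2\nu g^2}{\beta\epsilon}\Big)$$
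*iterations, followed by one linear feasibility problem per block. Here $\nu=d$ for universal barriers, and $\nu=\mathcal O(d\log^5(n+1))$ for Lee-Sidford barriers.*

*Proof* Let the columns of $U_i$ be an orthonormal basis of $V_i$. Put $U=\operatorname{diag}(U_i)$ and $\tilde M=U^TMU$. Then $M=U\tilde MU^T$ and $q=UU^Tq$. Since $0<s^0_{I_i}\in V_i$, the cone $C_i=\{y:U_iy\ge0\}$ is proper. Its dual is $\{U_i^T\xi:\xi\ge0\}$. Consider the problem
$$y-\tilde Mz=U^Tq,\qquad y_i\in C_i,\quad z_i\in C_i^*,\qquad y^Tz=0 .$$
It satisfies (1.3), because $v_i^T(\tilde Mv)_i=\xi_{I_i}^T(M\xi)_{I_i}$ for $\xi=Uv$.

Start from $y^0=U^Ts^0$ and $z^0=U^Tx^0$. For $0\ne h\in C_i$, let $\eta=\max_{j\in I_i}(U_ih)_j/s_j^0>0$. Then $(z_i^0)^Th\ge\eta\beta$, so the starting pair is strictly feasible. Moreover $\eta y_i^0-h\in C_i$. Lemma 2.1(iii) and (ii) give
$$-\nabla F_i(y_i^0)^Th\le-\eta\,\nabla F_i(y_i^0)^Ty_i^0\le\eta\nu_i.$$
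Hence (3.2) holds with $\mu^0=\beta/(2\nu)$, and Theorem 4.5 applies with $\gamma\le g$.

Given its output $(y,z)$, find $x_{I_i}\ge0$ with $U_i^Tx_{I_i}=z_i$ for each $i$. Then $s=Mx+q=Uy\ge0$ and $x^Ts=z^Ty\le\epsilon$. □

**Corollary 4.9** *Consider (1.4) with a $P_*(\kappa)$-matrix $M$. Suppose that $x^0$ and $s^0=Mx^0+q$ satisfy $x_i^0\in\operatorname{int}\operatorname{dom}f_i$ and $-s_i^0\in\operatorname{int}\operatorname{dom}f_i^*$ for all $i$. Equip the cones of Example 1.2 with barriers of parameter at most $3$, such as their universal barriers. Then*
$$\mathcal O\Big(\sqrt{(1+\kappa)n}\,\log\Big(2+\frac{n\Gamma}\epsilon\Big)\Big)$$
*iterations produce $x$ and $s=Mx+q$ with*
$$\sum_i\big(f_i(x_i)+f_i^*(-s_i)+x_is_i\big)\le\epsilon.$$
*Here $\Gamma$ refers to the lifted starting point and does not depend on $\epsilon$.*

*Proof* The assumptions imply that each epigraph has nonempty interior and contains no line, so the cones are proper. Any choice of $y_i^0>f_i(x_i^0)$ and $z_i^0>f_i^*(-s_i^0)$ gives a strictly feasible lifted point. If its gap exceeds $\epsilon$, apply Theorem 4.5 with $\nu\le3n$. The lifted gap $\sum_i(x_is_i+y_i+z_i)$ bounds the displayed sum from above. □

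## 5 Concluding remarks

Under the blockwise $P_*(\kappa)$ condition and strict feasibility, $\mathcal O(\sqrt{(1+\kappa)\nu})$ iterations per digit suffice for arbitrary proper cones with self-concordant barriers. The analyticity needed for higher-order steps comes from the model (3.3), so the barriers need no regularity beyond self-concordance.

For a standard LCP without block structure, the bound does not go below $\sqrt{(1+\kappa)n}$, and Corollary 4.8 requires (1.3) for the chosen partition. We have not shown that one right-hand side per iteration suffices, or that a large-update kernel method attains the same bound. An analysis with inexact barrier derivatives and a numerical study also remain to be done.

## References

1. Luo, ZY, Xiu, NH: Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. Sci. China Ser. A **52**, 1769-1784 (2009)
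2. Kojima, M, Megiddo, N, Noma, T, Yoshise, A: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
3. Peng, J, Roos, C, Terlaky, T: Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms. Princeton University Press, Princeton (2002)
4. Lesaja, G, Roos, C: Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. SIAM J. Optim. **20**, 3014-3039 (2010)
5. Bai, YQ, El Ghami, M, Roos, C: A new efficient large-update primal-dual interior-point method based on a finite barrier. SIAM J. Optim. **13**, 766-782 (2003)
6. Cho, GM: Large-update interior point algorithm for $P_*$-linear complementarity problem. J. Inequal. Appl. (2014)
7. Liu, X, Potra, FA: Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path. SIAM J. Optim. **17**, 871-890 (2006)
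8. Potra, FA: Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity. SIAM J. Optim. **24**, 1-28 (2014)
9. E.-Nagy, M, Végh, LA: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
10. Ma, H, Végh, LA, Vladu, A: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
11. Wang, GQ, Lesaja, G: Full Nesterov-Todd step feasible interior-point method for the Cartesian $P_*(\kappa)$-SCLCP. Optim. Methods Softw. **28**, 600-618 (2013)
12. Nesterov, Y, Nemirovskii, A: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
13. Monteiro, RDC, Adler, I, Resende, MGC: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. **15**, 191-214 (1990)
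14. Stoer, J, Wechs, M, Mizuno, S: High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math. Oper. Res. **23**, 832-862 (1998)
15. Lee, YT, Song, Z, Zhang, Q: Solving empirical risk minimization in the current matrix multiplication time. In: Conference on Learning Theory (2019)
16. Varchenko, A: Critical points of the product of powers of linear functions and families of bases of singular vectors. Compos. Math. **97**, 385-401 (1995)
17. De Loera, JA, Sturmfels, B, Vinzant, C: The central curve in linear programming. Found. Comput. Math. **12**, 509-540 (2012)
18. Nesterov, Y: Lectures on Convex Optimization, 2nd edn. Springer, Cham (2018)
19. Rabinowitz, PH: A note on topological degree theory for holomorphic maps. Isr. J. Math. **16**, 46-52 (1973)
20. Lloyd, NG: Degree Theory. Cambridge University Press, Cambridge (1978)
21. Lee, YT, Yue, MC: Universal barrier is $n$-self-concordant. Math. Oper. Res. **46**, 1129-1148 (2021)
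22. Lee, YT, Sidford, A: Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033 (2019)
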